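\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\poly{\mathrm{poly}}
\def\val{\mathrm{val}}

\begin{document}

\title{Divide-and-Conquer Implementations Of Functions\\
With Small Automata In Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a total function $F:\Sigma^n\to O$ can be computed
deterministically with $s$ bits of memory in each of the $n!$ orders in
which its arguments might be read, by an automaton designed for that
order. No symmetry is assumed. We show that $F$ can then be evaluated
exactly by counting: it suffices to ask $\poly(s,\log(n|\Sigma|))$
adaptive questions of the form ``how many of the pairs $(i,x_i)$ lie in
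this set?'' Moreover, for each $p\ge2$, $F$ has a divide-and-conquer
implementation, correct however the input is divided, that makes $p$
sweeps and whose intermediate results have
$n^{4/(p-1)}\poly(s,\log(n|\Sigma|))$ bits. When the division may change
between sweeps, the exponent is optimal up to a constant factor, already
for regular languages. The constructions are deterministic and
nonuniform, and we do not bound their running time.
\end{abstract}

\section{Introduction}
A finite-state automaton (FSA) needs little memory, but it expects its
input in one particular order. A node in a network seldom has that
guarantee: its data arrive in pieces, which are best summarized
separately and then combined. It is therefore natural to ask which
sequential computations can be carried out by divide-and-conquer with
small intermediate results.

Symmetry is a sufficient condition. Pritchard and Vempala \cite{PV06}
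showed that symmetric FSAs are equivalent both to divide-and-conquer
processes and to \emph{mod-thresh} programs, which only count input
symbols. Pritchard \cite{Pr07} proved that the divide-and-conquer version
needs no extra states, because the transitions of a minimal symmetric FSA
commute. Feldman et al.\ \cite{FM+08} independently obtained a similar
simulation for streaming algorithms.

A symmetric FSA has an obvious property that makes sense for any
function: whichever order the arguments come in, little memory is needed.
We take this property as our only hypothesis, and allow a different
automaton for each order. Equivalently, the function has narrow ordered
decision diagrams for every variable order (see \cite{We00}), or it has a
cheap one-way protocol for every partition of its arguments between two
players. Such a function is easy to compute by divide-and-conquer if each
combining step is told which positions its pieces came from. But a set of
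positions takes $n$ bits to describe. Nor can we appeal to commutativity,
since there is no single automaton to minimize and no position can be
read twice.

The closest earlier results use additional assumptions. Woodruff and Yang
\cite{WY19}, pursuing a question of Ishai and Kushilevitz, compared
communication under the worst partition with streaming. They showed that
the deterministic one-way measures essentially agree for symmetric total
functions and can be far apart for promise problems. Ganguly \cite{Ga08}
and Li, Nguyen and Woodruff \cite{LNW14} turned streaming algorithms into
linear sketches, starting from a single algorithm that tolerates long
streams of insertions and deletions. Ramya and Tengse \cite{RT22} studied
the analogous every-order and commutative classes of algebraic programs.

Our main contribution is that small memory in every order forces a total
function to be computable by counting (Theorem~\ref{thm:main}). This is
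an exact, worst-case statement, and the number of counts is polynomial in
the number of memory bits and in $\log(n|\Sigma|)$. The same method gives
a divide-and-conquer implementation that makes a few sweeps over the
input (Theorem~\ref{thm:sweeps}). In contrast with the symmetric case,
one sweep is not enough. If the memory and the number of bits per letter
are polylogarithmic, and the division may change between sweeps, then
polylogarithmic intermediate results call for
$\Theta(\log n/\log\log n)$ sweeps in the worst case.

\section{Preliminaries}\label{sec:prelim}
Fix a function $F:\Sigma^n\to O$, where $\Sigma$ is finite and
$|\Sigma|\ge2$. Logarithms are binary, $[n]=\{1,\dots,n\}$, and
$$\lambda:=\lceil\log(n|\Sigma|^2)\rceil+1 .$$
An \emph{item} is a pair $(i,\sigma)$ of a position $i\in[n]$ and a letter
$\sigma\in\Sigma$. An \emph{assignment} is a set of items with distinct
positions, and these positions form its \emph{domain}. We identify a word
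$x\in\Sigma^n$ with the assignment $\{(i,x_i)\mid i\in[n]\}$.

\begin{defn}[Equivalence]
Assignments $u,v$ with the same domain $S$ are \emph{equivalent}, written
$u\equiv v$, if $F(u\cup w)=F(v\cup w)$ for every assignment $w$ with
domain $[n]\setminus S$.
\end{defn}

If $u\equiv v$ and the domain of $w$ is disjoint from $S$, then
$u\cup w\equiv v\cup w$. We use this without further mention.

\begin{defn}[Memory in every order]
Let $s\ge1$ be an integer. We say $F$ has \emph{memory $s$ in every
order} if, for each $S\subseteq[n]$, the assignments with domain $S$ fall
into at most $2^s$ equivalence classes.
\end{defn}

This holds exactly when, for each order of the positions, $F$ is computed
by an automaton with $2^s$ states that reads the letters in that order
(its transitions may vary from step to step). For one direction, take an
order that lists $S$ first. For the other, use the classes as states.

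\begin{defn}[Counting program]
A \emph{counting query} names a set $G$ of items and is answered by
$|x\cap G|$, where $x$ is the input word. A \emph{presence query} asks
only whether this number is nonzero. A \emph{counting program} is a
deterministic decision tree made of such queries.
\end{defn}

Each query is computed by a symmetric FSA on items with $n+1$ states.
Our divide-and-conquer model is that of \cite{Pr07}, applied to items and
repeated.

\begin{defn}[Sweeps]
An \emph{$m$-bit sweep} consists of an input function $\alpha$ from items
to $\{0,1\}^m$ and a combining function
$c:\{0,1\}^m\times\{0,1\}^m\to\{0,1\}^m$. An adversary places the items
of $x$ on the leaves of a binary tree of its choice. Applying $\alpha$ at
the leaves and $c$ at the inner nodes gives a \emph{root value}. A
\emph{$p$-sweep $m$-bit program} performs $p$ such sweeps; each sweep,
and the final output, may depend on the earlier root values. It
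\emph{computes} $F$ if it outputs $F(x)$ for every $x$ and every choice
of the $p$ trees.
\end{defn}

By \cite[Theorem 7]{Pr07}, a symmetric FSA with $2^m$ states can be
evaluated in one $m$-bit sweep. Our two main results drop the symmetry.
The polynomials in them are universal, and we have not tried to optimize
their degrees.

\begin{thm}\label{thm:main}
If $F:\Sigma^n\to O$ has memory $s$ in every order, then $F$ is computed
by a counting program that asks $\poly(s,\lambda)$ adaptive presence
queries followed by one batch of at most $16s\lambda$ counting queries.
\end{thm}

\begin{thm}\label{thm:sweeps}
If $F:\Sigma^n\to O$ has memory $s$ in every order and $p\ge2$, then $F$
is computed by a $p$-sweep program with $n^{4/(p-1)}\poly(s,\lambda)$
bits. Only $\poly(s,\lambda)$ bits are kept between sweeps.
\end{thm}

A sweep along a path-shaped tree is a pass over a stream, so
Theorem~\ref{thm:sweeps} also gives a $p$-pass algorithm that does not
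know the order of the items. We note three consequences of
Theorem~\ref{thm:main}.

\begin{cor}\label{cor}
\begin{enumerate}
\item If $F$ has memory $s$ in every order, then $F(x)$ can be computed
deterministically, with $\poly(s,\lambda)$ passes and bits, from any
stream of insertions and deletions of items whose net result is $x$.
\item If in addition $\Sigma=\{0,1\}$, then each set $F^{-1}(o)$ is a
disjoint union of $2^{\poly(s,\lambda)}$ sets of the form
$\{x\in\{0,1\}^n\mid\sum_i a_ix_i=b\}$.
\item Let $\Sigma=\{0,1\}$, and suppose only that on every set of $K$
positions some two distinct assignments are equivalent. Then $F$ has a
counting program with $\poly(K,\log n)$ queries.
\end{enumerate}
\end{cor}
\begin{proof}
For (1), answer one query per pass with a counter modulo $n+1$. For (2),
regard all queries as counting queries. The words that give a particular
list of answers are the solutions of linear equations whose two sides lie
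in $\{0,\dots,n\}$. Treating these as digits in base $n+1$ merges them
into one equation.

For (3), fix a domain and take the lexicographically least member of each
class. On any $K$ positions of the domain there are equivalent
assignments $u<v$, and no least member contains $v$. So these members
shatter no $K$ positions, and by the Sauer--Shelah lemma there are at
most $(n+1)^K$ of them. Now apply Theorem~\ref{thm:main}.
\end{proof}

Symmetric Boolean functions satisfy the hypothesis of (3) with $K=2$,
since $01\equiv10$. Thus any local coincidence, even one that varies from
set to set, can stand in for symmetry.

Section~\ref{sec:inside} contains two lemmas about equivalence. We prove
the theorems in Sections \ref{sec:main} and \ref{sec:sweeps}, give lower
bounds in Section~\ref{sec:lower}, and list open questions in
Section~\ref{sec:ext}.

\section{Looking Inside The Equivalence Classes}\label{sec:inside}
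Until Section~\ref{sec:lower} we assume that $F$ has memory $s$ in every
order, and we put
$$L:=8s,\qquad T:=2\lambda^2L+1 .$$
The idea is to find a small part of the input that behaves like a bank of
counters. A letter elsewhere can then be altered without affecting $F$,
provided that the counters are adjusted to record the alteration.

A \emph{change} is a triple $e=(i,\sigma,\sigma')$ with
$\sigma\ne\sigma'$. Its \emph{ends} are the items $e^-=(i,\sigma)$ and
$e^+=(i,\sigma')$, and its \emph{reverse} is $\bar e=(i,\sigma',\sigma)$.
There are fewer than $2^\lambda$ changes. A set of changes is
\emph{reversible} if it is closed under reversal.

\begin{defn}[Register]
A \emph{register} is a family of assignments $R(\xi)$ with a common
domain, indexed by $\xi\in\{-T,\dots,T\}^L$. It \emph{resolves} a change
$e$ whose position is outside this domain if there is
$v\in\{-1,0,1\}^L$ such that
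$$\{e^-\}\cup R(\xi)\equiv\{e^+\}\cup R(\xi+v)$$
whenever $\xi$ and $\xi+v$ are both in range.
\end{defn}

A register that resolves $e$ also resolves $\bar e$, using $-v$. Although
a register has small capacity, it can account for any number of changes.

\begin{lemma}[Counting Lemma]\label{lemma:count}
Let $R_1,\dots,R_h$ be registers with disjoint domains, where
$h\le\lambda^2$. Let $X$ be a set of items such that every change has an
end in $X$ or is resolved by some $R_j$. Call a word \emph{admissible} if
it is disjoint from $X$ and contains every $R_j(0)$. Then there is a map
$\phi$ from items to $\{-1,0,1\}^{hL}$ such that, for admissible $x$, the
value $F(x)$ is determined by $\sum_{a\in x}\phi(a)$.
\end{lemma}

The proof uses the Steinitz lemma, in the form due to Grinberg and
Sevast'yanov \cite{GS80}: for any norm on $\mathbb R^D$, vectors of norm
at most $1$ that sum to zero can be ordered so that all partial sums have
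norm at most $D$. It plays a similar role in integer programming
\cite{EW18}.

\begin{proof}
We may assume that some word $z$ is admissible. Let $I$ be the set of
positions outside all the registers. For
$\xi=(\xi_1,\dots,\xi_h)\in\{-T,\dots,T\}^{hL}$ write
$R(\xi)=\bigcup_jR_j(\xi_j)$.

Suppose that $i\in I$, $(i,\sigma)\notin X$ and $\sigma\ne z_i$. The
change $(i,\sigma,z_i)$ has no end in $X$, so some $R_j$ resolves it with
a vector $v$. Let $\phi(i,\sigma)$ be $v$ in the $j$th group of
coordinates and zero elsewhere. Let $\phi$ vanish on all other items.
Then for $i\in I$ and $(i,\sigma)\notin X$,
\begin{equation}\label{eq:move}
\{(i,\sigma)\}\cup R(\xi)\equiv\{(i,z_i)\}\cup R(\xi+\phi(i,\sigma))
\end{equation}
whenever both indices are in range.

Let $x,x'$ be admissible words with the same sum. They agree outside $I$.
The vectors $\delta_i=\phi(i,x_i)-\phi(i,x'_i)$, for $i\in I$, have
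maximum norm at most $2$ and sum to zero. Order $I$ so that their partial
sums have maximum norm at most $2hL\le T-1$, and visit the positions in
this order. If $\xi$ is the partial sum before position $i$, then two
applications of \eqref{eq:move} give
$$\{(i,x_i)\}\cup R(\xi)\equiv\{(i,z_i)\}\cup R(\xi+\phi(i,x_i))
\equiv\{(i,x'_i)\}\cup R(\xi+\delta_i).$$
We start from $x$ and never alter the value of $F$. At the end the
registers have returned to $R(0)$, so the word is $x'$.
\end{proof}

To build registers we need a supply of equivalences. A \emph{block} is a
sequence $K$ of changes with distinct positions. For $J\subseteq K$ let
$$K[J]:=\{e^+\mid e\in J\}\cup\{e^-\mid e\in K\setminus J\}.$$
We say that $K$ \emph{compensates} a change $e$, whose position does not
occur in $K$, if $\{e^-\}\cup K[\emptyset]\equiv\{e^+\}\cup K[J]$ for
some $J$. The next lemma is the only place where the memory bound is
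used.

\begin{lemma}[Compensation Lemma]\label{lemma:comp}
Draw $e_0,\dots,e_\ell$ independently and uniformly from a nonempty
reversible set. The probability that their positions are distinct and
$(e_1,\dots,e_\ell)$ fails to compensate $e_0$ is at most $s/(\ell+1)$.
\end{lemma}
\begin{proof}
Condition on the unordered pairs $\{e_j,\bar e_j\}$, and suppose that the
positions are distinct. Then $u=\{e_0^-,\dots,e_\ell^-\}$ is uniform on a
cube of $2^{\ell+1}$ assignments, which $\equiv$ divides into at most
$2^s$ parts. Call $j$ \emph{stuck} if the other changes fail to
compensate $e_j$. This means that the part containing $u$ is constant in
coordinate $j$.

A part with $a$ constant coordinates has probability at most $2^{-a}$.
Hence the expected number of stuck indices is at most the entropy of the
part containing $u$, which is at most $s$. Without the conditioning the
$\ell+1$ indices play identical roles, and the bound follows.
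\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
We first show that random changes contain a useful register. Put
$$\ell:=16sLT,\qquad k:=L+2LT\ell .$$
Let $\Delta$ be a nonempty reversible set. Call a position \emph{heavy}
if more than $|\Delta|/(4k^2)$ members of $\Delta$ have that position.
Call $(e_1,\dots,e_k)\in\Delta^k$ \emph{good} if its positions are
distinct and there is a register $R$ with
$R(0)=\{e_1^-,\dots,e_k^-\}$ such that at least half of the members of
$\Delta$ are resolved by $R$ or have their position in its domain.

\begin{claim}\label{claim:good}
If no position is heavy, then at least half of the sequences in
$\Delta^k$ are good.
\end{claim}
\begin{proof}
Take a uniformly random sequence. Its first $L$ members form the sequence
$P$ of \emph{pivots}. Divide the rest so that each pivot $f$ has its own
sequences $U_1,\dots,U_T,D_1,\dots,D_T$, each of length $\ell$. There are
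three ways to fail.
\begin{enumerate}
\item Two positions coincide. This has probability at most
$\binom k2/(4k^2)\le1/8$.
\item The positions are distinct, but for some pivot $f$, some $U_j$
fails to compensate $\bar f$ or some $D_j$ fails to compensate $f$. Both
$f$ and $\bar f$ are uniform on $\Delta$, so by Lemma~\ref{lemma:comp}
this has probability at most $2LTs/\ell=1/8$.
\item The positions are distinct, but more than half of the members of
$\Delta$ have a position outside $P$ and are not compensated by $P$. By
Lemma~\ref{lemma:comp} and Markov's inequality this has probability at
most $2s/L=1/4$.
\end{enumerate}
Suppose that none of these occurs, and fix a pivot $f$. For each of its
blocks $K$, call $K[\emptyset]$ the \emph{off} assignment, and call one
assignment $K[J]$ that witnesses the compensation the \emph{on}
assignment. Thus
$$\{f^+\}\cup U_j^{\rm off}\equiv\{f^-\}\cup U_j^{\rm on},\qquad
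\{f^+\}\cup D_j^{\rm on}\equiv\{f^-\}\cup D_j^{\rm off}.$$
For $-T\le j\le T$ define an assignment $C_f(j)$ on these $2T$ blocks as
follows. If $j\ge0$, exactly $U_1,\dots,U_j$ are on. If $j<0$, exactly
$D_1,\dots,D_{-j}$ are on. The two equivalences give
\begin{equation}\label{eq:counter}
\{f^+\}\cup C_f(j)\equiv\{f^-\}\cup C_f(j+1)\qquad(-T\le j<T).
\end{equation}

Let $R(\xi):=P[\emptyset]\cup\bigcup_{f\in P}C_f(\xi_f)$, so that $R(0)$
is as required. Suppose that $e$ has its position outside the domain of
$R$ and that $P$ compensates $e$ using $J\subseteq P$. Apply this
compensation, and then apply \eqref{eq:counter} to each $f\in J$. We
obtain $\{e^-\}\cup R(\xi)\equiv\{e^+\}\cup R(\xi+\mathbf 1_J)$ whenever
both indices are in range. So $R$ resolves $e$, and the sequence is good.
\end{proof}

\subsection{The Construction}
The actual input is not random and might contain no good sequence. We
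search for one in such a way that a failure rules out many items, an idea
familiar from the container method of Kleitman and Winston \cite{KW82}.
For later use, we let the search run on any assignment $y$. Put
$d:=4k^3\lambda(\lambda+1)$, which is $\poly(s,\lambda)$.

\begin{claim}\label{claim:search}
For each reversible set $\Delta$ there is a deterministic procedure that
asks at most $d$ presence queries about an assignment $y$, and returns a
set $X$ of items and at most $\lambda$ registers, such that
\begin{enumerate}
\item $y\cap X=\emptyset$, and $R(0)\subseteq y$ for each returned
register $R$;
\item the registers have disjoint domains, consisting of positions of
members of $\Delta$;
\item every member of $\Delta$ has an end in $X$ or is resolved by a
returned register.
\end{enumerate}
\end{claim}
\begin{proof}
With $\lambda+1$ queries, binary search finds an item of $y$ in a given
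set or reports that there is none. Begin with $X=\emptyset$ and repeat
the following step while $\Delta$ is nonempty.

If some position is heavy, find the item of $y$ at that position, if
there is one. Add all other items at that position to $X$.

Otherwise let $g(e_1,\dots,e_j)$ be the probability that a uniformly
random extension of $e_1,\dots,e_j$ to length $k$ is good. By
Claim~\ref{claim:good}, $g\ge1/2$ on the empty sequence. We try to
lengthen the sequence while keeping $g(e_1,\dots,e_j)\ge1/2-j/(4k)$.
Given $e_1,\dots,e_j$ with $j<k$, let
$$E:=\{e\in\Delta\mid g(e_1,\dots,e_j,e)\ge g(e_1,\dots,e_j)-1/(4k)\}.$$
The values $g(e_1,\dots,e_j,e)$ lie in $[0,1]$ and average to
$g(e_1,\dots,e_j)$, so $|E|\ge|\Delta|/(4k)$. Search for $e\in E$ with
$e^-\in y$. If there is one, make it $e_{j+1}$. If there is none, add
$\{e^-\mid e\in E\}$ to $X$ and abandon the sequence. If we reach length
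$k$, then $g\ge1/4$, so the sequence is good. In that case record its
register $R$, and add to $X$ all items on its domain that are not in
$R(0)$.

Finish the step by deleting from $\Delta$ each change that has an end in
$X$ or is resolved by a recorded register. This keeps $\Delta$
reversible. A change has two different ends, so we delete every change at
the heavy position or on the new register's domain. Properties (1)--(3)
follow.

Each step deletes at least a fraction $1/(4k^2)$ of $\Delta$, and a step
that records a register deletes at least half. Since $|\Delta|<2^\lambda$
at the start, there are at most $4k^2\lambda$ steps and at most $\lambda$
registers. Each step asks at most $k(\lambda+1)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run the procedure of Claim~\ref{claim:search} on $y=x$, with $\Delta$ the
set of all changes. Its output satisfies the hypothesis of
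Lemma~\ref{lemma:count}, and $x$ is admissible. The map $\phi$ can be
chosen from this output alone, and it has at most $\lambda L$
coordinates. For each coordinate, count the items of $x$ on which it is
$1$ and those on which it is $-1$. These at most $16s\lambda$ counts
determine $F(x)$.
\end{proof}

\section{Proof of Theorem \ref{thm:sweeps}}\label{sec:sweeps}
To save sweeps, we run the entire search on a small sample of the input.
The sample comes from the standard halving technique (see \cite{AC+13}),
whose proof we include. If items have weights $w(a)$, then $w(A)$ denotes
the total weight of a set $A$.

\begin{claim}\label{claim:net}
Let each item have a weight in $\{1,2,4,\dots\}$, and suppose that
$w(x)\le2^H$ for an integer $H\ge1$. Let $\mathcal X$ be a family of at
most $2^d$ sets of items, and let $0<\epsilon<1$. A sweep with
$O(H^3d\lambda/\epsilon^2)$ bits finds, on any tree, a set $y\subseteq x$
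that meets every $X\in\mathcal X$ with $w(x\cap X)>\epsilon w(x)$.
\end{claim}
\begin{proof}
Put $\kappa=\lceil H^2(d+2)/\epsilon^2\rceil$. An intermediate result is
a list of weighted items, with fewer than $2\kappa$ of each weight. A
leaf holds its own item. To combine two lists, take their union. While it
has $2\kappa$ items of the same weight, replace such a set $A$ by a
subset $A'$ of size $\kappa$ with doubled weights, chosen so that
$$\bigl|\,2|A'\cap X|-|A\cap X|\,\bigr|\le\sqrt{2\kappa(d+2)}
\qquad\text{for all }X\in\mathcal X.$$
To see that $A'$ exists, pair up $A$ and keep a random member of each
pair. By Hoeffding's inequality a given $X$ violates the bound with
probability at most $2e^{-d-2}<2^{-d}$.

The total weight is preserved, so no weight exceeds $2^H$. This gives the
bound on the number of bits. A replacement at weight $2^j$ moves total
weight $2\kappa2^j$ permanently to heavier items. So the whole tree has
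at most $w(x)/(2\kappa2^j)$ such replacements, and none for $j\ge H$.
Altogether they alter the weight of any $X\in\mathcal X$ by at most
$Hw(x)\sqrt{(d+2)/(2\kappa)}\le\epsilon w(x)$. Let $y$ be the set of
items in the final list.
\end{proof}

A search run on a sample may wrongly rule out some items of $x$. We
control these mistakes by reweighting, as in Clarkson's algorithm
\cite{Cl95}.

\begin{proof}[Proof of Theorem \ref{thm:sweeps}]
Put $\tau=\min(p-1,\lambda)$, $b=3+\lceil2(\log n)/\tau\rceil$ and
$\epsilon=2^{-b}$. Initially every item has weight $1$ and $\Delta$
contains all changes. For $j=1,\dots,\tau$ do the following.
\begin{enumerate}
\item Let $\mathcal X$ consist of the at most $2^d$ sets that the
procedure of Claim~\ref{claim:search} can return for the current
$\Delta$. Use one sweep to find $y$ as in Claim~\ref{claim:net}, with
$H=2\lambda$.
\item Run the procedure on $y$, obtaining some registers and a set $X_j$.
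\item Multiply the weight of every item in $X_j$ by $2^b$. Delete from
$\Delta$ the changes that are resolved by a new register or have their
position in its domain.
\end{enumerate}
The answers received in step 2 determine the weights, the registers and
$\Delta$. Hence $\tau d$ bits suffice between sweeps.

Since $y$ misses $X_j$, we have $w(x\cap X_j)\le\epsilon w(x)$, so step 3
at most doubles $w(x)$. Thus $w(x)\le2^\tau n\le2^H$ throughout. An item
that lies in at least $\tau/2$ of the sets $X_j$ ends with weight at
least $2^{b\tau/2}>2^\tau n$, so it is not in $x$. Let $X$ consist of
these items, together with the items that lie on the domain of a register
$R$ but not in $R(0)$. Then $x$ is disjoint from $X$ and contains every
$R(0)$. There are at most $\tau\lambda\le\lambda^2$ registers, and step 3
keeps their domains disjoint.

Consider a change that no register resolves. If its position belongs to a
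register, it has an end in $X$. Otherwise it stayed in $\Delta$
throughout, so it has an end in each $X_j$. One of its two ends then lies
in at least $\tau/2$ of these sets, and hence in $X$. So
Lemma~\ref{lemma:count} applies, and a last sweep that adds up $\phi$
determines $F(x)$. This sweep uses $\poly(s,\lambda)$ bits. The earlier
ones use $\epsilon^{-2}\poly(s,\lambda)$ bits, and
$\epsilon^{-2}\le2^8n^{4/\tau}=O(n^{4/(p-1)})$.
\end{proof}

\section{Why Several Sweeps Are Needed}\label{sec:lower}
We now show that the exponent in Theorem~\ref{thm:sweeps} has the right
order. Let $F_t$ be the indicator function of the regular language
$$(0^*1^+0)^t\,1\,\{0,1\}^* .$$
Thus $F_t(x)$ is the letter that follows the $t$th occurrence of $10$ in
$x$, or the first letter if $t=0$. We call $x$ \emph{$t$-complete} if
this letter exists.

\begin{prop}\label{prop:lower}
Let $t\ge1$. On $\{0,1\}^n$ the function $F_t$ has memory
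$O(t\log(n+1))$ in every order, but every $t$-sweep $m$-bit program that
computes it has
$$m+1\ge\frac{n^{1/(8t)}}{18(1+\log n)} .$$
\end{prop}

In particular, take $t$ to be a small multiple of $\log n/\log\log n$.
The memory is then $O(\log^2n)$, and we see that any fixed polynomial
bound on $m$ in terms of $s$ and $\lambda$ forces
$\Omega(\log n/\log\log n)$ sweeps.

The proof eliminates one sweep at a time, in the manner of round
elimination \cite{MN+98}. Fix an $m$-bit sweep, and consider an array of
distinct positions with $r$ rows and $q=r^2$ columns. A \emph{shield} for
the entry $(i,j)$ is a pair of assignments $y^0,y^1$ to the array such
that
\begin{itemize}
\item both are $0$ on the rows before $i$, and $1$ on the entries of row
$i$ before column $j$;
\item $y^\sigma$ has the letter $\sigma$ at $(i,j)$;
\item some tree on $y^0$ and some tree on $y^1$ give the same root value.
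\end{itemize}

\begin{claim}\label{claim:shield}
At most a fraction $2(m+1)/r$ of the entries have no shield.
\end{claim}
\begin{proof}
Fix a tree for each nonempty assignment $u$, and let $\val(u)$ be its
root value. Give the empty assignment a special value, so that $m+1$ bits
describe any value. Choose $W\in\{0,1\}^{r\times q}$ and $J\in[q]^r$
independently and uniformly. Call an entry $(i,j)$ \emph{early} if
$j<J_i$, and let $\Lambda$ list the values of $W$ on the early entries.
Put $A_i=W_{i,J_i}$.

Let $y_i$ be the assignment that is $0$ on the rows before $i$, is $1$ on
the early entries of the remaining rows, and agrees with $W$ elsewhere.
Split it into three parts:
\begin{itemize}
\item $Z$ consists of zeros at the entries, in all rows, that are not
early and have $W=0$. It does not depend on $i$.
\item $V_i$ consists of ones at the entries in rows $i,\dots,r$ that have
$W=1$. It does not depend on $J$.
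\item The remainder is determined by $J$, $\Lambda$ and the rows
$W_{<i}$.
\end{itemize}
Put $M=(\val(V_1),\dots,\val(V_r))$ and $C_i=(J,\Lambda,M,W_{<i})$.
Joining the trees of the nonempty parts gives a tree on $y_i$ whose root
value is determined by $C_i$ and $\val(Z)$. If $(i,J_i)$ has no shield,
this value and $J_i$ determine $A_i$. So if a fraction $\beta_i$ of row
$i$ has no shield, and $\mathrm H$ denotes entropy, then
$$\mathrm H(A_i\mid C_i,\val(Z))\le1-\beta_i .$$
On the other hand, $J$ is independent of $(W,M)$. Conditioning on all the
rows $W_{\ne i}$ and using the chain rule along row $i$ gives
$$\mathrm H(A_i\mid C_i)\ge\frac1q\sum_{j=1}^q
\mathrm H(W_{i,j}\mid M,W_{\ne i},W_{i,<j})\ge1-\frac{r(m+1)}q .$$
Subtracting, and noting that $A_i$ is determined by $J$ and the row
$W_i$, we get
$$\beta_i\le\frac{m+1}r+\mathrm I(W_i;\val(Z)\mid C_i).$$
Since $C_{i+1}=(C_i,W_i)$, the mutual informations sum to at most $m+1$.
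Hence $\sum_i\beta_i\le2(m+1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
A prefix with $2t+2$ runs of equal letters determines $F_t$. So, reading
an assignment from left to right on a given domain, its class is
determined by its first letter and the first $2t+1$ positions (or all, if
there are fewer) at which the letter switches. This leaves at most
$2(n+1)^{2t+1}$ classes.

We use the following \emph{substitution rule}. Suppose that each item
$(i,\sigma)$ of a short word is replaced by an assignment whose domain
depends only on $i$, and that these domains partition the positions of a
long word. Then sweeps on the long word can be simulated on the short
one: let $\alpha(i,\sigma)$ be the root value of a fixed tree on the
replacement. Positions that hold constants can be included in the
replacement of the first position.

Put $\rho=\lfloor\log n\rfloor+1$. Let $r$ be the power of two with
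$8(m+1)\rho<r\le16(m+1)\rho$, and let $q=r^2$. Define $n_0=1$ and
$n_t=q^4(n_{t-1}+1)$, so that $n_t\le(2r^8)^t$. We prove by induction on
$t$ that
\begin{quote}
if $n_t\le n$, then no $t$-sweep $m$-bit program computes $F_t$ on all
$t$-complete words of length $n_t$.
\end{quote}
By padding and substitution, a program for length $n$ can then exist only
if $(2r^8)^t>n$, which implies the stated bound. The case $t=0$ is clear.

For $t\ge1$, suppose that there is such a program and consider its first
sweep. Cut the positions into $q^2$ consecutive \emph{windows}, each made
of $q^2$ consecutive \emph{cells} of length $n_{t-1}+1$. We seek a cell
whose positions all have shields, on pairwise disjoint arrays.

Label the windows, and also the cells within each window, by the points
of the affine plane over the field with $q$ elements. A \emph{patch} with
a given direction is a set of cells whose window labels form a line with
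that direction, and whose cell labels also form such a line. The patches
with one direction partition the cells. Two patches with different
directions share at most one cell.

We proceed in stages, using a new direction in each. At the start of a
stage all cells have the same number $N$ of \emph{active} positions;
initially all positions are active. Split each patch into $r$ groups of
$r$ windows. From each group form $N$ disjoint $r\times q$ arrays, each
taking one active position from every cell of the group. The rows
correspond to windows, and both the rows and their entries are listed
from left to right.

Discard a cell if more than half of its active positions have no shield
in their arrays. By Claim~\ref{claim:shield}, this happens to at most a
fraction $4(m+1)/r$ of the cells. In every cell keep $\lfloor N/2\rfloor$
positions active. Unless the cell has been discarded, these are to
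include all its active positions without a shield. Discarded cells still
take part in later arrays.

After at most $\rho\le q$ stages no position is active, and fewer than
half of the cells have been discarded. Choose an undiscarded cell $Q$
that is not the first in its window. Each position of $Q$ had a shield in
the stage when it became inactive. The arrays of these shields are
disjoint: this holds by construction within a stage, and patches through
$Q$ from different stages meet only in $Q$.

Given a $(t-1)$-complete word $w$ of length $n_{t-1}$, write $0w$ in $Q$.
For each position of $Q$, fill its array with the member of its shield
that has the right letter. Fill each remaining position with $1$ if it
precedes $Q$ in the same window, and with $0$ otherwise. The resulting
word $x$ has a prefix in $0^*1^+0w$, so it is $t$-complete and
$F_t(x)=F_{t-1}(w)$.

In the first sweep, use the trees supplied by the shields, and join them
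and the remaining items in a fixed way. The root value does not depend on
$w$. By the substitution rule, the other $t-1$ sweeps compute
$F_{t-1}(w)$, contrary to the induction hypothesis.
\end{proof}

A sequential pass is more powerful than a sweep, but even one pass is too
little. The next result shows that the equivalence of Woodruff and Yang
\cite{WY19} does not extend from symmetric functions to all total
functions. It concerns out-of-order membership in a regular language, a
task studied in \cite{ALP26}.

\begin{prop}\label{prop:pass}
If an FSA with $2^m$ states, $m\ge1$, reads the items of $x\in\{0,1\}^n$
once in an arbitrary order and always outputs $F_1(x)$, then
$m>(n/162)^{1/3}$.
\end{prop}
\begin{proof}
Put $r=3m$ and $q=6rm$, and suppose that $n\ge3qr=162m^3$. Divide the
first $3qr$ positions into $r$ consecutive rows of $q$ triples; any later
positions hold $0$. Each row has independent uniform data
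$(W,J)\in\{0,1\}^q\times[q]$. Its $j$th triple is $111$ if $j<J$ and
$10W_j$ otherwise. Let $A_i$ be the bit $W_J$ of row $i$.

The \emph{primary} ones of a row are the first item of every triple and
the third item of each triple with $W_j=1$. They depend only on $W$. The
other ones are \emph{secondary}, and they depend only on $J$ and
$W_{<J}$.

Let $x^i$ be obtained by overwriting the rows before $i$ with zeros, so
that $F_1(x^i)=A_i$. Present $x^i$ in three phases. First give the
original zeros of all $r$ rows. Next, for each of the rows $i,\dots,r$ in
turn, give its primary ones and then its secondary ones. Finally give the
remaining zeros. Each of these sets is listed from left to right. The
first phase does not depend on $i$. Let $z$ be its most likely end state
and $E$ the event that it ends in $z$, so that $\Pr[E]\ge2^{-m}$.

Whether or not $E$ occurs, let \emph{run $i$} start in $z$ and read the
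second phase for $x^i$. The \emph{label} of row $j$ consists of its $J$,
its $W_{<J}$, and the states of runs $1,\dots,j$ just after its primary
ones. The earlier labels determine the states in which these runs enter
row $j$. So its label is a function of its own data and the earlier
labels. Consequently, given all the labels, the rows are independent, and
the law of row $j$ depends only on the first $j$ labels. Let $\pi_j$ be
the probability of the likelier value of $A_j$ under this law.

Fix the labels before row $j$. The states in its label are then a
function of $W$ with at most $rm$ bits. By the chain rule, the entropy of
$A_j$ given its label is at least $1-rm/q=5/6$. The binary entropy
function is concave and is less than $5/6$ at $3/4$, so the expectation
of $\pi_j$ given the earlier labels is at most $3/4$.

On $E$, each $A_i$ equals the output of the FSA, which is a fixed
function of the labels and the data of the rows before $i$. Exposing the
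labels and then the rows in order gives
$\Pr[E]\le\mathbb E\prod_j\pi_j\le(3/4)^{3m}<2^{-m}$, a contradiction.
\end{proof}

\section{Extensions}\label{sec:ext}
We close with three questions that our methods leave open.

First, our hypothesis says that $F$ has a cheap \emph{one-way} protocol
under every partition. Does Theorem~\ref{thm:main} remain true for
interactive protocols? A counting program gives such a protocol for every
partition, so a positive answer would be a characterization. Related
statements are known for XOR functions \cite{HHL18} and AND functions
\cite{KL+21}. The obstacle here is that interaction makes the
equivalences of Lemma~\ref{lemma:comp} depend on the rest of the input.

Second, Proposition~\ref{prop:lower} uses general trees, which may change
between sweeps. For sequential passes with polylogarithmic memory we have
shown only that one pass can be too few and that $O(\log n/\log\log n)$
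passes suffice. We do not know the right number.

Finally, our constructions test assignments for equivalence and compute
probabilities over all sequences of changes, with no regard for time. It
would be useful to know for which presentations of $F$ the counting
program can be found and run efficiently.

\end{document}
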